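# Temporal loop formulas and the dependency graphs that admit a reduction to LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar, Diéguez, Laferrière and Schaub reduced past-present temporal programs to LTL on finite traces by means of completion and loop formulas. We determine exactly which positive dependency graphs guarantee such a reduction. Given a finite theory in the language of LTL with past, we label its dependencies with time offsets. An atom *skips forward* (*backward*) if some chain of dependencies that leaves it first returns to it at least two time points later (earlier). If no atom skips in both directions, finitely many loop formulas over the original alphabet capture the finite temporal stable models. If no atom skips forward, the same holds for the infinite ones. Both conditions can be tested in polynomial time, and both are exact: every graph that violates one of them contains the graph of a theory for which no reduction exists on the corresponding traces. The general construction uses Kamp's theorem. We give explicit formulas for a local subclass, and we show that an exponential blow-up is unavoidable already for tight past-future programs.

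## 1 Introduction

Descriptions of dynamic domains combine defaults, such as inertia, with statements about time. *Temporal Equilibrium Logic* (TEL) [2] handles both by giving a stable model semantics to the formulas of *Linear Temporal Logic* (LTL). Its finite-trace version [5] underlies the solver *telingo*. In propositional Answer Set Programming, stable models can always be described in classical logic by completion and loop formulas [14,11]. The temporal analogue fails, since TEL is more expressive than LTL [3]. This raises the question of when a reduction to LTL exists.

The closest earlier results restrict the shape of rules. Aguado et al. [1] obtain loop formulas for *splittable* programs on infinite traces. Cabalar et al. [4] obtain them on finite traces for *past-present* programs, whose bodies are past formulas and whose heads are disjunctions of atoms. In both classes, nothing depends positively on the future, and every loop lies within one time point.

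Other work takes different routes. Bozzelli and Pearce [3] compare TEL with LTL on syntactic fragments. Eiter and Soldà [8] give a polynomial LTL encoding of tight non-disjunctive programs with eager operators. Šimkus [15] compiles rules with temporal bodies into automata. For first-order theories, the loop formulas of [6,13] yield a finite description when there is a finite complete set of loops. Recursion that runs both forward and backward in time, however, produces loops of unbounded size.

In this paper, we drop all restrictions on the shape of formulas and look only at the dependency graph, with edges weighted by time offsets. Call an atom *skipping forward* if some walk first returns to it with weight at least $2$, and *skipping backward* if some walk first returns to it with weight at most $-2$. Our main result (Theorems 2 and 4) is the following dichotomy for a weighted graph $G$.

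- All finite theories with dependencies in $G$ reduce to LTL on finite traces **iff no atom skips in both directions**.
- All of them reduce to LTL on infinite traces **iff no atom skips forward**.

The positive halves are Lin–Zhao theorems. They include the classes of [1,4], and also the *past-future* rules of [5], whose heads contain future operators. They further allow nested implications and recursion in both temporal directions. The key observation is that a long loop without skips must contain every atom of its component at every time point, except near its two ends. It can therefore be described by two time points and a bounded amount of further information.

The dependency graph and the supporting transformation are temporal versions of those of Ferraris, Lee and Lifschitz [11]. The treatment of infinite paths follows Lee and Meng [13], and Lemmas 1–3 adapt arguments from these two papers. Our contribution is the skip criterion, the finite description of unbounded loops, the converse, and the size bounds.

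Section 2 fixes the logic. Section 3 introduces weighted dependencies and completion, and Section 4 gives the theorem on loop formulas. Section 5 makes these formulas explicit for local theories. Section 6 contains the converse and a lower bound on size, and Section 7 concludes. The proofs are in the appendix.

## 2 Temporal theories over finite and infinite traces

We follow [2]. *Formulas* over a finite alphabet $\mathcal A$ are built from atoms and $\bot$ with $\neg,\wedge,\vee,\to$, the past operators $\bullet,\mathsf S,\mathsf T$ and the future operators $\circ,\mathsf U,\mathsf R$. Negation is primitive and does not count as an implication. We abbreviate

$$\top=\neg\bot,\quad \Diamond\varphi=\top\,\mathsf U\,\varphi,\quad \Box\varphi=\bot\,\mathsf R\,\varphi,\quad \blacklozenge\varphi=\top\,\mathsf S\,\varphi,\quad \mathbf I=\neg{\bullet}\top,\quad \mathbf F=\neg{\circ}\top .$$

We also write $H\leftarrow B$ for $B\to H$. For $d\in\mathbb Z$, the prefix $\circ^d$ consists of $d$ copies of $\circ$ if $d\ge0$, and of $-d$ copies of $\bullet$ otherwise. A *theory* is a finite set of formulas.

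A *node* is a pair $(a,i)\in\mathcal A\times\mathbb Z$, and $i$ is its *time*. For a set $X$ of nodes, $X+d$ is its translate by $d$ time points. A *trace* $\mathbf T=(T_i)_{i\in[0..\lambda)}$, with $1\le\lambda\le\omega$ and $T_i\subseteq\mathcal A$, is identified with the set of nodes $(a,i)$ such that $a\in T_i$. An *HT-trace* is a pair $\mathbf M=\langle\mathbf H,\mathbf T\rangle$ of traces of the same length with $\mathbf H\subseteq\mathbf T$. We write $\mathbf T$ for $\langle\mathbf T,\mathbf T\rangle$. Satisfaction at $k\in[0..\lambda)$ is defined as follows.

1. $\mathbf M,k\models a$ iff $a\in H_k$. The clauses for $\bot,\wedge,\vee$ are classical.
2. $\mathbf M,k\models\neg\varphi$ iff $\mathbf T,k\not\models\varphi$.
3. $\mathbf M,k\models\varphi\to\psi$ iff $\mathbf M',k\not\models\varphi$ or $\mathbf M',k\models\psi$, for both $\mathbf M'\in\{\mathbf M,\mathbf T\}$.
4. $\mathbf M,k\models\circ\varphi$ iff $k+1<\lambda$ and $\mathbf M,k+1\models\varphi$.
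5. $\mathbf M,k\models\varphi\,\mathsf U\,\psi$ iff, in $\mathbf M$, $\psi$ holds at some $j\in[k..\lambda)$ and $\varphi$ holds throughout $[k..j)$.
6. $\mathbf M,k\models\varphi\,\mathsf R\,\psi$ iff, in $\mathbf M$, for every $j\in[k..\lambda)$, $\psi$ holds at $j$ or $\varphi$ holds somewhere in $[k..j)$.
7. The clauses for $\bullet,\mathsf S,\mathsf T$ mirror those for $\circ,\mathsf U,\mathsf R$.

On pairs $\langle\mathbf T,\mathbf T\rangle$ this is LTL satisfaction. Satisfaction is *persistent*: $\mathbf M,k\models\varphi$ implies $\mathbf T,k\models\varphi$. We write $\mathbf M\models\Gamma$ if all formulas of $\Gamma$ hold at $0$. A trace $\mathbf T$ is a *temporal stable model* (TS-model) of $\Gamma$ if $\mathbf T\models\Gamma$ and no $\mathbf H\subsetneq\mathbf T$ has $\langle\mathbf H,\mathbf T\rangle\models\Gamma$.

When $\mathbf T$ is fixed, we let $\mathbf M_X=\langle\mathbf T\setminus X,\mathbf T\rangle$. A set $X$ is *unfounded* if $X\cap\mathbf T\neq\emptyset$ and $\mathbf M_X\models\Gamma$. Thus a model of $\Gamma$ is stable iff no set is unfounded.

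A set of finite (infinite) traces is *definable* if it is the set of finite (infinite) LTL-models of a formula over $\mathcal A$. We use two classical facts, which hold for finite and for infinite traces [12,7].

**Fact 1 (Kamp's theorem).** Temporal formulas and first-order sentences over $<$, with one unary predicate per atom, can be effectively translated into each other.

**Fact 2 (Aperiodicity).** Let $\varphi$ be a formula and $u,v$ finite traces. For all sufficiently large $n$, $\varphi$ distinguishes neither $v^n$ from $v^{n+1}$ nor $(uv^n)^\omega$ from $(uv^{n+1})^\omega$.

Our running example $\Gamma_1$ describes a door:

$$\begin{aligned}
&\Box\big((seen\vee\neg seen)\wedge(touch\vee\neg touch)\big) &&(1)\\
&\Box(open\leftarrow seen) &&(2)\\
&\Box(open\leftarrow\bullet open\wedge\neg touch) &&(3)\\
&\Box(open\leftarrow\circ(open\wedge\neg touch)) &&(4)
\end{aligned}$$

Formula (1) lets the door be seen open, or touched, at any time. By (2), a door seen open is open. Rules (3) and (4) carry this knowledge forward and backward until the door is touched. The trace $\{open\}\cdot\{open,seen\}\cdot\{open\}$ is a TS-model. Because of (4), $\Gamma_1$ is neither past-present nor splittable.

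## 3 Temporal completion

In this section, we define weighted dependencies and extend completion to theories.

An occurrence of a subformula is *negated* if it is in the scope of $\neg$. A non-negated occurrence is *positive* if it lies in an even number of antecedents, and *negative* otherwise. It is *strictly positive* if it lies in no antecedent.

The *displacements* of $\circ$ and $\bullet$ are $1$ and $-1$, respectively. Those of $\mathsf U,\mathsf R$ are all $d\ge0$, and those of $\mathsf S,\mathsf T$ are all $d\le0$. An *offset* of an occurrence in a formula is a sum of one displacement for each temporal operator above that occurrence.

**Definition 1 (Dependency graph).** The graph $G(\Gamma)$ has vertex set $\mathcal A$. It has an edge $(a,d,b)$, from $a$ to $b$ and of *weight* $d$, whenever there are a strictly positive occurrence of an implication $B\to H$ in $\Gamma$ and an integer $e$ such that

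- $a$ has a strictly positive occurrence in $H$ with offset $e$, and
- $b$ has a positive occurrence in $B$ with offset $e+d$. ∎

Without weights, this is the graph of [11]; see [10] for why it is the appropriate one for loop formulas. The weight of a walk is the sum of the weights of its edges. A *component* is a strongly connected component.

Each edge $(a,d,b)$ gives an *arc* from $(a,i)$ to $(b,i+d)$ for every $i\in\mathbb Z$. A *loop* is a finite nonempty set of nodes that is strongly connected by the arcs inside it. Singletons count as loops.

The edges of $G(\Gamma_1)$ are $(open,0,seen)$, $(open,-1,open)$ and $(open,1,open)$. Its loops are the singletons and the sets $\{open\}\times[s..t]$.

To describe sets of nodes, we use two fresh atoms $x,y$, called *markers*. Let $\mathbf T[s,t]$ extend $\mathbf T$ by making $x$ true only at $s$ and $y$ true only at $t$. For any formula $\psi$ over $\mathcal A\cup\{x,y\}$, we can compute a formula $\forall xy.\psi$ **over $\mathcal A$** such that

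$$\mathbf T\models\forall xy.\psi\quad\text{iff}\quad\mathbf T[s,t]\models\psi\ \text{ for all }0\le s\le t<\lambda .$$

To do so, translate $\psi$ into first-order logic, replace $x(z)$ by $z=s$ and $y(z)$ by $z=t$, quantify over $s\le t$, and translate back by Fact 1.

A *pattern* is a family $\sigma=(\sigma_a)_{a\in\mathcal A}$ of formulas whose only atoms are markers. Its *instance* at $(s,t)$ is $\{(a,i)\mid\mathbf T[s,t],i\models\sigma_a\}$.

**Definition 2 (Loop formula of a pattern).** The supporting transformation $S_\sigma$ is given by

$$S_\sigma(a)=a\wedge\neg\sigma_a,\qquad S_\sigma(\bot)=\bot,\qquad S_\sigma(\neg\varphi)=\neg\varphi,$$
$$S_\sigma(\varphi\to\psi)=(\varphi\to\psi)\wedge(S_\sigma(\varphi)\to S_\sigma(\psi)),$$

and it commutes with all other connectives. The loop formula of $\sigma$ is

$$LF_\Gamma(\sigma)=\forall xy.\Big(\Diamond\bigvee_{a\in\mathcal A}(a\wedge\sigma_a)\ \to\ \neg\bigwedge_{\varphi\in\Gamma}S_\sigma(\varphi)\Big).\qquad∎$$

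Let $X$ be the instance of $\sigma$ at $(s,t)$. The clauses of $S_\sigma$ copy those of satisfaction, so by induction $\mathbf T[s,t],k\models S_\sigma(\varphi)$ iff $\mathbf M_X,k\models\varphi$. Hence

$$\mathbf T\models LF_\Gamma(\sigma)\quad\text{iff}\quad\text{no instance of }\sigma\text{ is unfounded.}\tag{5}$$

**Definition 3 (Temporal completion).** $CF(\Gamma)$ consists of $\Gamma$ and, for each $a\in\mathcal A$, the loop formula of the pattern with $\sigma_a=x$ and $\sigma_b=\bot$ for $b\ne a$. ∎

We call $\Gamma$ *tight* if no closed walk of positive length in $G(\Gamma)$ has weight $0$. We call it *$\omega$-tight* if all closed walks of positive length have negative weight.

**Theorem 1.** Let $\Gamma$ be tight and $\mathbf T$ finite, or let $\Gamma$ be $\omega$-tight and $\mathbf T$ infinite. Then $\mathbf T$ is a TS-model of $\Gamma$ iff $\mathbf T\models CF(\Gamma)$.

The theory $\Gamma_1$ is not tight. Up to equivalence, its completion adds

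$$\Box\big(open\to seen\vee(\bullet open\wedge\neg touch)\vee\circ(open\wedge\neg touch)\big).$$

For finite $\lambda\ge2$, the trace $\{open\}^\lambda$ satisfies $CF(\Gamma_1)$ but is not stable. Its only unfounded subset is the whole loop $\{open\}\times[0..\lambda)$. So it is not enough to check loops of bounded size.

## 4 Temporal loop formulas

We now give the condition under which finitely many patterns cover all loops.

**Definition 4 (Skips).** A *return walk* at an atom $c$ is a walk of positive length from $c$ to $c$ that does not visit $c$ in between. Other atoms may be repeated. The atom $c$ *skips forward* if it has a return walk of weight at least $2$. It *skips backward* if it has one of weight at most $-2$. ∎

**Proposition 1.** Whether an atom skips forward, or backward, in $G(\Gamma)$ can be decided in time polynomial in the size of $\Gamma$.

Let $m$ be the number of occurrences of $\bullet$ and $\circ$ in $\Gamma$, and let $K=2m|\mathcal A|+2$. An *end* of a component $C$ is a set $L\subseteq C\times[0..K)$ that contains a node of time $0$.

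**Definition 5 (Loop formulas).** Let $L,L'$ be ends of a component $C$. The *band* pattern of $(C,L,L')$ and the *ray* pattern of $(C,L)$ have $\sigma_a=\bot$ for $a\notin C$. For $a\in C$ they have, respectively,

$$\sigma_a=\bigvee_{(a,d)\in L}\bullet^dx\ \vee\ \big(\bullet^K\blacklozenge x\wedge\circ^K\Diamond y\big)\ \vee\bigvee_{(a,d)\in L'}\circ^dy,
\qquad
\sigma_a=\bigvee_{(a,d)\in L}\bullet^dx\ \vee\ \bullet^K\blacklozenge x .$$

$LF(\Gamma)$ is the set of loop formulas of all band patterns. $LF^\omega(\Gamma)$ also contains those of all ray patterns. ∎

Within the trace, the instances of these patterns at $(s,t)$ are

$$(L+s)\ \cup\ \big(C\times[s+K..t-K]\big)\ \cup\ \{(a,t-d)\mid(a,d)\in L'\}\tag{6}$$

and $(L+s)\cup(C\times[s+K..\omega))$. Both sets of loop formulas are finite, computable, over $\mathcal A$, and independent of the trace length.

**Theorem 2.** Let $\Gamma$ be a theory.

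1. Suppose that no atom skips in both directions in $G(\Gamma)$. Then a finite trace is a TS-model of $\Gamma$ iff it satisfies $CF(\Gamma)\cup LF(\Gamma)$.
2. Suppose that no atom skips forward in $G(\Gamma)$. Then an infinite trace is a TS-model of $\Gamma$ iff it satisfies $CF(\Gamma)\cup LF^\omega(\Gamma)$.

In both statements, $CF(\Gamma)$ may be replaced by $\Gamma$.

The return walks at $open$ in $G(\Gamma_1)$ have weights $1$ and $-1$, so both parts apply. With $\mu=open\wedge\neg seen$, the condition on the loops $\{open\}\times[s..t]$ simplifies to

$$\neg\Diamond\Big(\neg(\bullet open\wedge\neg touch)\wedge\big(\mu\ \mathsf U\ (\mu\wedge\neg{\circ}(open\wedge\neg touch))\big)\Big).$$

This single formula excludes $\{open\}^\lambda$ for every finite $\lambda$.

Atoms of the same component may avoid skips in different directions. For the edges $(a,1,a)$, $(b,-1,b)$, $(a,0,b)$ and $(b,0,a)$, the atom $a$ skips only backward and $b$ skips only forward. Part 1 therefore applies.

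A *past-future program* [5] has rules $H\leftarrow B$ in which $B$ has no future operator, $H$ has no past operator, and neither contains an implication. Its graph has no edge of positive weight. The same is true of past-present and splittable programs.

**Corollary 1.** The finite TS-models and the infinite TS-models of any finite past-future, past-present or splittable program are effectively definable. ∎

For a past-present program, every loop has the form $L\times\{i\}$. In a model of the program, this set is unfounded exactly when $T_i$ meets $L$ and the external support formula of [4] for $L$ fails at $i$. For these loops we thus recover the conditions of [4].

## 5 Temporal loop formulas without markers

Eliminating markers through Fact 1 gives no good bound on size. For the following theories, this step can be avoided.

A theory is *local* if its formulas have the form $\Box\gamma_j$, where no non-negated atom of $\gamma_j$ is in the scope of $\mathsf S,\mathsf T,\mathsf U$ or $\mathsf R$ within $\gamma_j$. Negated subformulas are unrestricted. The theory $\Gamma_1$ is local. Let $\gamma$ be the conjunction of the $\gamma_j$.

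For a set $Z$ of nodes, let $a[Z]$ be $\bot$ if $(a,0)\in Z$, and $a$ otherwise. Let $[Z]$ commute with $\wedge$ and $\vee$, and put

$$(\circ\varphi)[Z]=\circ(\varphi[Z-1]),\qquad(\bullet\varphi)[Z]=\bullet(\varphi[Z+1]),$$
$$(\varphi\to\psi)[Z]=(\varphi\to\psi)\wedge(\varphi[Z]\to\psi[Z]).$$

All other formulas are left unchanged. Define

$$\nu(Z)=\gamma[Z]\wedge\bigwedge_{(a,0)\in Z}a,\qquad W(Z,e,e')=\bigwedge_{e\le j\le e'}\neg{\circ^j}\neg\nu(Z-j).$$

Let $D=K+m$. For an end $L$ of $C$, let $L^+=L\cup(C\times[K..\omega))$ and $L^-=\{(a,-d)\mid(a,d)\in L^+\}$.

**Definition 6 (Explicit loop formulas).** $EF(\Gamma)$ consists of

$$\neg\Diamond\,W(Z,-m,2D+m)\tag{7}$$

for every $Z\subseteq\mathcal A\times[0..2D)$ with a node of time $0$, and of

$$\neg\Diamond\Big(W(L^+,-m,D-1)\wedge\circ^D\big(\nu(C\times\mathbb Z)\ \mathsf U\ \circ^DW(L'^-,-D,m)\big)\Big)\tag{8}$$

for every component $C$ and all ends $L,L'$ of $C$. The set $EF^\omega(\Gamma)$ also contains, for every $C$ and $L$,

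$$\neg\Diamond\Big(W(L^+,-m,D-1)\wedge\circ^D\Box\,\nu(C\times\mathbb Z)\Big).\tag{9}$$

**Theorem 3.** For local theories, Theorem 2 holds with $EF$ and $EF^\omega$ in place of $LF$ and $LF^\omega$. If $n$ bounds $|\mathcal A|$ and the size of $\Gamma$, these sets consist of $2^{n^{O(1)}}$ formulas, each of size $n^{O(1)}$.

## 6 Limits of temporal loop formulas

The hypotheses of Theorem 2 cannot be dropped. Consider

$$\Gamma_2=\{\Box(p\leftarrow\mathbf I),\ \Box(p\leftarrow\mathbf F),\ \Box(p\leftarrow\bullet{\bullet}p),\ \Box(p\leftarrow\circ{\circ}p)\}.$$

For finite $\lambda\ge2$, the trace $\{p\}^\lambda$ is stable iff $\lambda$ is even. By Fact 2, the finite TS-models are not definable. If $\circ{\circ}p$ is replaced by $\circ p$, then $p$ no longer skips forward and Theorem 2 applies. The next theorem shows that a counting obstruction of this kind can be built on every graph that violates our conditions.

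**Theorem 4.** Let $G\subseteq\mathcal A\times\mathbb Z\times\mathcal A$ be any set of weighted edges.

1. Every theory $\Gamma$ over $\mathcal A$ with $G(\Gamma)\subseteq G$ has a definable set of finite TS-models iff no atom skips in both directions in $G$.
2. Every such theory has a definable set of infinite TS-models iff no atom skips forward in $G$.

Both equivalences remain true if only local theories are considered.

If $G=G(\Gamma_0)$, adding the tautologies $\top\vee\varphi$ for $\varphi\in\Gamma_0$ yields a counterexample whose graph is exactly $G$. Hence no weaker condition on $G(\Gamma)$ guarantees a reduction to LTL over $\mathcal A$, whether by loop formulas or by other means.

Finally, the completion of [4] has polynomial size. This cannot be retained for past-future programs, even with auxiliary atoms.

**Theorem 5.** For every $n\ge1$ there is a tight past-future program $\Delta_n$ of size $O(n)$ with the following property. Any formula, possibly over a larger alphabet, whose finite LTL-models project exactly onto the finite TS-models of $\Delta_n$ has at least $2^{n-1}$ distinct subformulas.

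## 7 Conclusion

We have extended the Lin–Zhao theorem from past-present programs to all finite theories in which no atom skips in both directions. On infinite traces, it extends to all finite theories in which no atom skips forward. These conditions characterise the weighted dependency graphs that guarantee a reduction to LTL. In particular, neither dependence on the future nor loops of unbounded length prevent a reduction by themselves.

The characterisation concerns graphs, so an individual theory with skips may still be reducible. Moreover, the counterexamples for Theorem 4 use disjunctions of implications. We leave open which further graphs become harmless when only ordinary rules are allowed. We also leave open the exact size of the reduction for non-local theories.

## A Proofs

Let $\mathrm{Pos}(\varphi,k)$ be the set of nodes $(a,k+d)$ such that $a$ has a positive occurrence in $\varphi$ with offset $d$. Define $\mathrm{Neg}(\varphi,k)$ and $\mathrm{SP}(\varphi,k)$ in the same way for negative and strictly positive occurrences.

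We call $\wedge$, $\vee$ and the temporal operators *monotone*. For these connectives, truth at $k$ is a monotone function of the truth values of the arguments at the points $k+d$, where $d$ ranges over the displacements ($d=0$ for $\wedge,\vee$).

**Lemma 1.** Fix $\mathbf T$ and sets of nodes $Y\subseteq X$.

1. If $\mathbf T,k\models\varphi$ and $Y\cap\mathrm{SP}(\varphi,k)=\emptyset$, then $\mathbf M_Y,k\models\varphi$.
2. If $\mathbf M_Y,k\models\varphi$ and $(X\setminus Y)\cap\mathrm{Pos}(\varphi,k)=\emptyset$, then $\mathbf M_X,k\models\varphi$.
3. If $\mathbf M_X,k\models\varphi$ and $(X\setminus Y)\cap\mathrm{Neg}(\varphi,k)=\emptyset$, then $\mathbf M_Y,k\models\varphi$.

**Proof of Lemma 1.** By simultaneous induction on $\varphi$. Atoms are immediate. The truth of $\bot$ and of negations depends only on $\mathbf T$. For monotone connectives, apply the induction hypothesis to the arguments at the points $k+d$.

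Let $\varphi=B\to H$. In all three items $\mathbf T,k\models\varphi$, by assumption or by persistence.

For item 1, suppose $\mathbf M_Y,k\models B$. Then $\mathbf T,k\models B$, so $\mathbf T,k\models H$, and $\mathbf M_Y,k\models H$ by induction.

For item 2, note that $\mathrm{Pos}(\varphi,k)=\mathrm{Neg}(B,k)\cup\mathrm{Pos}(H,k)$. If $\mathbf M_X,k\models B$, then $\mathbf M_Y,k\models B$ by item 3. Hence $\mathbf M_Y,k\models H$, and $\mathbf M_X,k\models H$ by item 2. Item 3 is symmetric. ∎

A set $Y\subseteq X$ is *closed in $X$* if no arc leads from $Y$ to $X\setminus Y$.

**Lemma 2.** If $\mathbf M_X\models\Gamma$ and $Y$ is closed in $X$, then $\mathbf M_Y\models\Gamma$.

**Proof of Lemma 2.** We show by induction that $\mathbf M_X,k\models\varphi$ implies $\mathbf M_Y,k\models\varphi$, for every $k$ and every $\varphi$ that occurs strictly positively in $\Gamma$. Only the case $\varphi=B\to H$ needs an argument. Here $\mathbf T,k\models\varphi$ by persistence. Assume $\mathbf M_Y,k\models B$, so that $\mathbf T,k\models H$.

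- If $Y\cap\mathrm{SP}(H,k)=\emptyset$, then $\mathbf M_Y,k\models H$ by Lemma 1(1).
- Otherwise, some node of $Y$ has arcs to all of $\mathrm{Pos}(B,k)$. Since $Y$ is closed, $\mathrm{Pos}(B,k)$ is disjoint from $X\setminus Y$. Lemma 1(2) gives $\mathbf M_X,k\models B$. Hence $\mathbf M_X,k\models H$, and $\mathbf M_Y,k\models H$ by induction. ∎

A nonempty set $X\subseteq C\times\mathbb N$, where $C$ is a component, is *unbounded* if every node of $X$ reaches infinitely many nodes by paths inside $X$.

**Lemma 3.** If $\mathbf T\models\Gamma$ is not stable, then some unfounded $X\subseteq\mathbf T$ is a loop or an unbounded set. The second case requires $\lambda=\omega$.

**Proof of Lemma 3.** Take an unfounded $X_0\subseteq\mathbf T$, and consider reachability inside $X_0$.

Suppose that some node reaches only finitely many nodes. Choose a node whose reachable set $X$ has least cardinality. Then $X$ is closed in $X_0$ and strongly connected, so it is a loop.

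Otherwise, among the components that contain an atom occurring in $X_0$, choose one, $C$, from which none of the others is reachable. Then $X=X_0\cap(C\times\mathbb N)$ is closed in $X_0$, and hence unbounded.

In both cases $X$ is unfounded by Lemma 2. ∎

If $G(\Gamma)$ has an edge from $a$ to $b$, it has one with weight in $[-m..m]$: choose displacement $0$ for all binary operators. Consequently:

$(*)$ Any two atoms of a component are joined by a walk that repeats no atom and has weight at least $-m(|\mathcal A|-1)$.

**Proof of Theorem 1.** A TS-model satisfies $CF(\Gamma)$ by (5). Conversely, suppose that $\mathbf T\models CF(\Gamma)$ is not stable, and take $X$ from Lemma 3.

If $\Gamma$ is $\omega$-tight, closing a walk by $(*)$ shows that the weights of walks inside a component are bounded above. So there is no unbounded set, and under either hypothesis $X$ is a loop. A loop with two nodes would give a closed walk of positive length and weight $0$. Thus $X$ is a singleton, and by (5) this contradicts $\mathbf T\models CF(\Gamma)$. ∎

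**Lemma 4.** Let $c$ be an atom of a component $C$, and let $s+K\le j\le t-K$.

1. If $c$ does not skip forward, every path in $C\times\mathbb Z$ from time $s$ to time $t$ visits $(c,j)$.
2. If $c$ does not skip backward, every path in $C\times\mathbb Z$ from time $t$ to time $s$ visits $(c,j)$.

**Proof of Lemma 4.** For item 1, consider a walk of positive length in $C$ with no inner vertex equal to $c$. By $(*)$, we can prepend a walk from $c$ and append a walk to $c$, either possibly empty, so as to obtain a return walk at $c$. This return walk has weight at most $1$. So the original walk has weight at most $1+2m(|\mathcal A|-1)<K$.

A path from time $s$ to time $t$ has weight at least $2K$, so it visits $c$. By the bound just shown, its first visit to $c$ is at a time below $s+K$, and its last visit is at a time above $t-K$. Between consecutive visits the path follows a return walk, so the time increases by at most $1$. Therefore some visit takes place at time $j$.

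Item 2 follows by negating all weights. ∎

**Proof of Theorem 2.** By (5), a TS-model satisfies every loop formula, including those in $CF(\Gamma)$. Conversely, let $\mathbf T\models\Gamma$ be unstable and take $X$ from Lemma 3. By (5), it suffices to show that $X$ is an instance of a band pattern or, when $\lambda=\omega$, of a band or ray pattern.

Suppose that $X$ is a loop, with least time $s$ and greatest time $t$. Its atoms lie in one component $C$. It contains a path from time $s$ to time $t$ and a path from time $t$ to time $s$. Under either hypothesis of the theorem, every $c\in C$ falls under at least one item of Lemma 4. Hence $C\times[s+K..t-K]\subseteq X$. So $X$ is the set (6) for the ends

$$L=\{(a,d)\mid 0\le d<K,\ (a,s+d)\in X\},\qquad L'=\{(a,d)\mid 0\le d<K,\ (a,t-d)\in X\}.$$

Suppose that $X\subseteq C\times\mathbb N$ is unbounded, with least time $s$. Then we are in part 2, so no atom skips forward. A node of time $s$ reaches arbitrarily late times inside $X$. Lemma 4(1) gives $C\times[s+K..\omega)\subseteq X$. So $X$ is an instance of the ray pattern of $(C,L)$, with $L$ as above. ∎

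**Proof of Proposition 1.** The offsets of an occurrence form an interval whose ends can be read off the operators above it. So we can compute, for each pair of atoms, the supremum of the weights of the edges between them. It may be $+\infty$.

Split $c$ into a source, which keeps its outgoing edges, and a sink, which keeps its incoming edges. Delete all vertices that lie on no walk from source to sink. The remaining walks from source to sink are the return walks at $c$. Thus $c$ skips forward iff the remaining graph has an edge with supremum $+\infty$, a cycle of positive weight, or a path from source to sink of weight at least $2$. The Bellman–Ford algorithm decides this. Backward skips are symmetric. ∎

**Proof of Theorem 3.** Let $\mathbf T\models\Gamma$. By induction on $\gamma$,

$$\mathbf M_X,i\models\gamma\quad\text{iff}\quad\mathbf T,i\models\gamma[X-i].$$

For the subformulas left unchanged by $[\,\cdot\,]$, note that they contain only negated atoms. By Lemma 1(1) and persistence, they have the same value in $\mathbf M_X$ as in $\mathbf T$.

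Now let $X$ be a set of nodes, and let $X'$ be its nonempty restriction to the times of the trace. Then $X'$ is an unfounded subset of $\mathbf T$ iff

$$\mathbf T,i\models\nu(X-i)\quad\text{for all }i\in[0..\lambda).\tag{10}$$

The formula $\nu(X-i)$ depends only on the nodes of $X$ with times in the window $[i-m..i+m]$. If there are none, it is equivalent to $\gamma$ and so holds.

It follows that (7) fails iff (10) holds for some $X=Z+s$ with $s\in[0..\lambda)$.

Next, let $X$ be the band (6) with $t-s\ge2D$. On the window of $i$, the set $X$ coincides with

- $L^++s$, if $i<s+D$;
- $C\times\mathbb Z$, if $s+D\le i<t-D$;
- $L'^-+t$, if $i\ge t-D$.

The window contains no node of $X$ if $i<s-m$ or $i>t+m$. So (8) fails iff (10) holds for such a band with $s,t\in[0..\lambda)$. Here $s$ is the witness of $\Diamond$ and $t-D$ is the witness of $\mathsf U$. In the same way, on an infinite trace, (9) fails iff (10) holds for a ray $L^++s$ with $s\ge0$.

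Therefore TS-models satisfy (7) and (8), and infinite TS-models also satisfy (9). Conversely, the unfounded set $X\subseteq\mathbf T$ from the proof of Theorem 2 falsifies one of them. It falsifies (7) if it is a loop with $t-s<2D$, (8) if it is any other loop, and (9) if it is unbounded.

For the bounds, $\gamma[Z]$ has at most quadratic size and $D=O(n^2)$. The formulas are indexed by polynomially many bits. ∎

**Proof of Theorem 4.** If an atom skips in a subgraph of $G$, it skips in $G$. So the "if" directions follow from Theorem 2. For each "only if" direction we construct a local theory.

*Part 1: a periodic family of loops.* Let $c$ have return walks of weights $p\ge2$ and $-q\le-2$, and put $N=pq$. Starting at $(c,0)$, follow the first walk $q$ times and then the second walk $p$ times. This path is closed, so its nodes form a loop $Q_0$ of $G$. The loop contains $(c,0)$ and $(c,N)$, and it contains $(c,i)$ only if $p$ or $q$ divides $i$. Hence $\bigcup_{j\in\mathbb Z}(Q_0+jN)$ contains $(c,0)$ but not $(c,1)$.

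Let $Q$ be the translate of $Q_0$ with least time $0$, and let $w-1$ be its greatest time. Then $w>N$. Call the sets $Q+jN$ *tiles*. Consecutive tiles share a node. For $n\ge0$, put

$$Y=\bigcup_{j\in\mathbb Z}(Q+jN),\qquad Y_n=\bigcup_{0\le j\le n}(Q+jN),\qquad\lambda_n=w+nN .$$

We have $Y+N=Y$ and $Y+1\neq Y$. So the translations that fix $Y$ form a group $g\mathbb Z$ with $g\ge2$ and $g\mid N$.

Say that a set of nodes *occupies* a time if it has a node of that time. We need three properties.

- **(a)** $Y_n$ occupies $0$ and $\lambda_n-1$, and consecutive occupied times differ by at most $w$. Indeed, it occupies $0,N,\dots,nN$ and $nN+w-1$.
- **(b)** $Y_n$ and $Y$ coincide on the times $[w..\lambda_n-w)$. Indeed, the omitted tiles do not reach this interval.
- **(c)** From $(a,s)\in Y_n$, every node of $Y_n$ with time in $[s-4w..s+4w]$ is reachable by a path in $Y_n$ with times in $[s-5w..s+5w]$. Indeed, the tiles of $Y_n$ whose time span meets the first interval are consecutive and lie within the second.

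*The theory.* For $s\in[0..\lambda_n)$, let $\chi(n,s)$ be the conjunction of the following formulas.

- **(i)** For each $|d|\le5w$: the formula $\circ^d\top$ if $s+d\in[0..\lambda_n)$, and $\neg{\circ^d}\top$ otherwise.
- **(ii)** $\circ^db$, whenever $b\in\mathcal A$, $|d|\le4w$, $s+d\in[0..\lambda_n)$ and $(b,s+d)\notin Y_n$.
- **(iii)** $\circ^d(\circ^{e-d}b'\to b)$, whenever $|d|,|e|\le5w$, the nodes $(b,s+d)$ and $(b',s+e)$ belong to $Y_n$, and $(b,e-d,b')\in G$.

The conjuncts come from a finite set, so there are only finitely many distinct formulas $\chi(n,s)$. Define

$$\Gamma=\Big\{\Box\Big(a\vee\bigvee\{\chi(n,s)\mid n\ge0,\ (a,s)\in Y_n\}\Big)\ \Big|\ a\in\mathcal A\Big\}.$$

This theory is local. Its only implications are those in (iii), so $G(\Gamma)\subseteq G$. Every trace $\mathcal A^\lambda$, in which all atoms are always true, satisfies $\Gamma$.

*The trace $\mathcal A^{\lambda_n}$ is not stable.* Take $X=Y_n$. If $(a,s)\notin X$, then $\mathbf M_X,s\models a$. If $(a,s)\in X$, then $\mathbf M_X,s\models\chi(n,s)$. Conjuncts (i) and (ii) hold by construction. Each implication in (iii) holds in $\mathbf T$ and has a false antecedent in $\mathbf M_X$. So $X$ is unfounded.

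*If $\lambda\ge3w$ and $\mathcal A^\lambda$ is not stable, then $\lambda\equiv w\pmod g$.* Let $X\subseteq\mathcal A\times[0..\lambda)$ be unfounded and let $(a,t)\in X$. Since $\mathbf M_X\models\Gamma$, there are $n$ and $s$ with $(a,s)\in Y_n$ and $\mathbf M_X,t\models\chi(n,s)$. For $|d|\le4w$ and $b\in\mathcal A$, we claim that

$$t+d\in[0..\lambda)\iff s+d\in[0..\lambda_n),\qquad(b,t+d)\in X\iff(b,s+d)\in Y_n .\tag{11}$$

The first equivalence is (i). In the second, the direction from left to right is (ii). For the other direction, note that a conjunct (iii) forces $(b',t+e)\in X$ whenever $(b,t+d)\in X$. Starting from $(a,t)\in X$, apply this along the path given by (c).

By (a) and (11), the times occupied by $X$ form a sequence $0=t_0<\dots<t_k=\lambda-1$ with gaps of at most $w$. For each $t_i$, choose $n_i,s_i$ satisfying (11), and let $\delta_i=s_i-t_i$. The first equivalence of (11) gives $\delta_0=0$ and $\delta_k=\lambda_{n_k}-\lambda$.

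Fix $i<k$. Choose an interval $J'\subseteq[0..\lambda)$ of $3w$ time points that contains $t_i$, and let $J$ be its middle third. Every point of $J'$ is within distance $4w$ of both $t_i$ and $t_{i+1}$. For $h\in\{i,i+1\}$, (11) gives $J'+\delta_h\subseteq[0..\lambda_{n_h})$, and so $J+\delta_h\subseteq[w..\lambda_{n_h}-w)$. By (11) and (b), $X$ coincides on $J$ with both $Y-\delta_i$ and $Y-\delta_{i+1}$. These two sets have period $N$, and $|J|=w>N$, so they are equal. Thus $\delta_i\equiv\delta_{i+1}\pmod g$.

It follows that $\delta_k\equiv0$, and so $\lambda\equiv\lambda_{n_k}\equiv w\pmod g$.

Since $g\ge2$, for all large $n$ the trace $\mathcal A^{\lambda_n+1}$ is stable, while $\mathcal A^{\lambda_n}$ is not. By Fact 2, the finite TS-models of $\Gamma$ are not definable.

*Part 2.* Let $c=a_0,a_1,\dots,a_k=c$ be a return walk of weight $p\ge2$, with edges $(a_l,d_l,a_{l+1})$. Put $e_l=d_0+\dots+d_{l-1}$. For $0\le j<k$, define

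$$\chi_j=\bigwedge_{j\le l<k}\circ^{e_l-e_j}\Big(\neg\neg{\circ^{d_l}}a_{l+1}\ \wedge\ \big(\circ^{d_l}a_{l+1}\to a_l\big)\Big),$$

$$\Gamma=\Big\{\Box\Big(a\vee\neg a\vee\bigvee_{j<k,\ a_j=a}\chi_j\Big)\ \Big|\ a\in\mathcal A\Big\}.$$

This theory is local, $G(\Gamma)\subseteq G$, and every trace satisfies it. For $X\subseteq\mathbf T$, the formula $a\vee\neg a$ fails in $\mathbf M_X$ at $t$ exactly when $(a,t)\in X$.

Suppose that $(a_j,t)\in X$ and $\mathbf M_X,t\models\chi_j$. Then $(a_l,t+e_l-e_j)\in X$ for all $l\in[j..k]$, by induction on $l$. In each step, the double negation puts the next node in $\mathbf T$, and the implication excludes it from $\mathbf T\setminus X$. Hence every unfounded $X\subseteq\mathbf T$ contains a node $(c,t)$. Since $j=0$ is the only index below $k$ with $a_j=c$, it then contains $(c,t+ip)$ for all $i\ge0$.

Conversely, suppose that the infinite path that repeats the walk from $(c,t)$ stays in $\mathbf T$. Let $X$ be its set of nodes. At a node reached at position $j<k$ of the walk, $\chi_j$ holds in $\mathbf M_X$. So $X$ is unfounded.

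Now let $\mathbf T_n=\big((\mathcal A\setminus\{c\})\cdot\mathcal A^{n-1}\big)^\omega$. The only nodes missing from this trace are the $(c,i)$ with $n\mid i$.

- If $n\equiv1\pmod p$, every progression $t+p\mathbb N$ contains a multiple of $n$. So $\mathbf T_n$ is stable.
- If $n\equiv0\pmod p$, take $t\equiv1\pmod p$ large enough that the path from $(c,t)$ has no negative time. This path stays in $\mathbf T_n$, so $\mathbf T_n$ is not stable.

By Fact 2, the infinite TS-models of $\Gamma$ are not definable. ∎

**Proof of Theorem 5.** We use a set-comparison argument in the style of [9]. Let $\Delta_n$ consist of $\Box(q_j\vee\neg q_j)$ for $1\le j\le n$ and of $\Box(\theta\leftarrow\neg p)$, where

$$\theta=\bigvee_{j=1}^n\Big(\big(\neg\neg q_j\wedge\Box(p\vee\neg p\vee\neg q_j)\big)\vee\big(\neg q_j\wedge\Box(p\vee\neg p\vee\neg\neg q_j)\big)\Big).$$

This past-future program has no dependency edges, so it is tight. Every trace satisfies it, and no set $\{(q_j,i)\}$ is unfounded.

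Call $T_i\setminus\{p\}$ the *valuation* at $i$. Let $X=\{(p,i)\}\subseteq\mathbf T$. In $\mathbf M_X$, the formula $p\vee\neg p$ fails only at $i$. So $\theta$ holds at every $k>i$, and it holds at $k\le i$ iff the valuations at $k$ and $i$ differ. By Theorem 1, a finite trace is therefore stable iff every valuation that occurs with $p$ occurs earlier without $p$.

For each nonempty set $V$ of valuations, let $u_V$ list the members of $V$ without $p$, and let $v_V$ list them with $p$. Then $u_Vv_{V'}$ is stable iff $V'\subseteq V$.

Let $\psi$ be a formula as in the theorem, with $\ell$ distinct subformulas. For each $V$, fix a model of $\psi$ that projects onto $u_Vv_V$. Record which subformulas hold at the last point of $u_V$ and at the first point of $v_V$. There are at most $4^\ell$ possible records.

On a finite trace, the truth values of subformulas are the unique solution of the one-step unfolding laws, which relate adjacent points only. So two models with the same record can exchange their suffixes and remain models. If $V$ and $V'$ have the same record, then $u_Vv_{V'}$ and $u_{V'}v_V$ are both stable, and so $V=V'$. Hence $4^\ell\ge2^{2^n}-1$, which gives $\ell\ge2^{n-1}$. ∎
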